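\documentclass[conference,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\av}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}

\title{Credit Is a Waiting Room: The Limits of Fair Fog-to-Fog Cooperation in Large Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fog nodes of competing providers can run each other's tasks, provided that every node returns the service it receives. We determine how much such cooperation can achieve in a large network, over all protocols. We consider $N$ fully connected multi-server loss nodes with Poisson arrivals, exponential execution times, no transfer delay, and heterogeneous parameters in a fixed range. A node has fairness window $K\ge1$ if, over every time interval, the numbers of tasks it exports and imports differ by at most $K$. We prove that such a node blocks at least as often as it would alone with a waiting room of $K$ places. A protocol with a shared board attains this limit at all nodes simultaneously, within $O(N^{-1/2})$, although no task ever waits. The error bound is uniform over the windows and covers long-run fairness. If each task can only probe $d$ uniformly random nodes and the windows are bounded, the optimal error for large $N$ is $\Theta(N^{-1/2}+\log(2d)/d)$. It is attained by a decentralized protocol that exchanges no load information.

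\noindent\bf Fog computing; cooperation; fairness; token systems; loss systems
\end{abstract}

\section{Introduction}

A fog node with no idle server must send an arriving task to the distant cloud, unless a neighbor agrees to run it. When the neighbor belongs to a competitor, it expects the favor to be returned. Mtibaa~\cite{Mtibaa} formulates this fog-to-fog (f2f) cooperation as Problem $\cP$. The goal is to minimize the vector of blocking probabilities, while each node imports and exports tasks at equal rates and does no worse than on its own. He studies a scheme in which an overloaded node probes one random neighbor, which accepts with a fixed probability. The problem is solved in closed form for two nodes and numerically for more. Non-homogeneous networks, non-uniform selection of the neighbor, and the choice of a coalition are left open.

\noindent{\bf Why Bound the Debt?}
Equal long-run rates allow a node to accumulate an arbitrarily large debt before it repays. The tit-for-tat motivation of~\cite{Mtibaa} asks for repayment in the short term. We express this by a \emph{window} $K_i$. If $X_i(t)$ is the number of tasks exported by node $i$ up to time $t$ minus the number imported, we require
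\begin{equation}\label{eq:fair}
|X_i(t)-X_i(s)|\le K_i\qquad\text{for all } s,t\ge0 .
\end{equation}
Thus a node that leaves at any moment owes at most $K_i$ tasks. We write $K_i=\infty$ for the long-run constraint $\E X_i(t)/t\to0$ of~\cite{Mtibaa}, which every finite window implies.

\noindent{\bf How Much Can Cooperation Achieve?}
We optimize over all protocols, including centralized and history-dependent ones:
\begin{align*}
&\textbf{Problem $\cP_\bK$:}\\
&\quad\text{Minimize: }\ [b_1,\ldots,b_N]\\
&\quad\text{Subject to: }\ b_i\le b_i^0\ \text{ and window $K_i$, for all } i .
\end{align*}
Here $b_i$ is the blocking probability of node $i$, and $b_i^0$ is its value without cooperation. One might expect a trade-off between providers that depends on all their loads. We show that this trade-off vanishes in large networks.

Let $\beta_i(K_i)$ be the blocking probability that node $i$ would have \emph{alone, with a waiting room of $K_i$ places}. Assume Poisson arrivals, exponential execution times, and rates and server counts in a fixed range. Our contributions are:
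\begin{enumerate}
\item Every protocol has $b_i\ge\beta_i(K_i)$, whatever the other nodes do (Theorem~\ref{th:limit}).
\item For windows between $1$ and $K$, a decentralized protocol with $d$ uniform probes per task is within $O(K(N^{-1/2}+\log(2d)/d))$ of this limit at every node (Theorem~\ref{th:probe}).
\item With a shared board of offers, the error is $O(N^{-1/2})$ at every node, uniformly over all windows $1\le K_i\le\infty$ (Theorem~\ref{th:board}).
\item For bounded windows and large $N$, both error terms are necessary. A fixed non-uniform selection rule can improve the error by at most a factor of order $\log(2d)$ (Theorem~\ref{th:lower}).
\end{enumerate}
Consequently, under the board protocol, no coalition that respects the windows can offer any of its members a gain of more than $O(N^{-1/2})$.

Section~\ref{sec:rw} reviews related work. Section~\ref{sec:main} contains the model, the results and their proofs. Section~\ref{sec:conc} discusses limitations.

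\section{Related Work}\label{sec:rw}

Work on cooperation between fog providers has mostly analyzed particular schemes. Besides~\cite{Mtibaa}, these include a credit-based incentive mechanism~\cite{CICO} and randomized load balancing in the limit of many nodes~\cite{TCC}. Nandigam et al.~\cite{Nandigam} find the Pareto frontiers of two families of sharing rules between two Erlang loss systems. Our bounds concern all protocols and allow a finite window.

Token systems are studied in~\cite{Kash,Xu,Johnson}. Kash et al.~\cite{Kash} show that the total supply of tokens governs efficiency; here the total debt plays that role. Kanoria and Qian~\cite{Kanoria} give near-optimal backpressure rules, and~\cite{Ashlagi,Sentenac} give conditions for stable balances when few providers are available. In these models a service is instantaneous, and whether an agent is able to serve is exogenous. A fog node that runs a foreign task is unavailable to its own clients for a while, and this effect produces our limit.

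The closest relation between tokens and buffers that we know is due to Berger~\cite{Berger}. In a single rate-control throttle, blocking depends on the capacities of the token bank and the job buffer only through their sum. There, tokens arrive from outside. Here, a node earns a token only when another node spends one.

Our probing protocol lets each node imitate a simulated process. This idea comes from the Follow-the-Virtual-Advice policy of Hong et al.~\cite{Hong}, which has an $O(N^{-1/2})$ gap for restless bandits. In their setting an arm can resynchronize with its simulation on its own. In ours the total debt is conserved, so correcting one node can displace another. The main step of our proof shows that errors of opposite signs cancel.

The board resembles the list of idle servers in Join-Idle-Queue~\cite{JIQ}. Its analysis uses reversibility~\cite{Kelly}, with the board acting like the auxiliary reservoir of Creutz~\cite{Creutz}. The weights $\Delta$ below are the classical relative costs of a loss system~\cite{Krishnan}.

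\section{Fair Fog-to-Fog Cooperation}\label{sec:main}

\subsection{Motivation}
When a busy node exports a task, it commits itself to running another task later. Its debt therefore behaves like a queue of waiting tasks, and the window limits the length of that queue. The analogy has two defects. An export needs a partner that is idle at that instant, and an idle debtor cannot repay until some partner has a task for it. We show that these two effects account exactly for the difference from a true waiting room, and then we find how small they can be made.

\subsection{Cooperative Model for $N$ Nodes}
Node $i\in\{1,\dots,N\}$, $N\ge2$, receives tasks as a Poisson process of rate $\lambda_i$ and owns $c_i$ servers. Each of these servers has a Poisson clock of rate $\mu_i$, and a task on it finishes at the next ring. An idle server can run its clock with a timer. All these processes are independent, and all servers are initially idle. For a fixed $\Lambda\ge2$ we assume
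\[
\Lambda^{-1}\le\lambda_i,\mu_i\le\Lambda,\qquad 1\le c_i\le\Lambda .
\]
The letters $C$ and $\kappa$ denote positive constants that may change from line to line. They depend only on $\Lambda$, except in Theorem~\ref{th:lower}.

\begin{definition}[Protocol]
A protocol decides, at each arrival, whether to start the task on an idle server of some node or to block it. It may use the whole past and randomization. Tasks do not wait or migrate, and are not interrupted. The protocol is $\bK$-fair if every node $i$ respects its window $K_i$ (almost surely, when $K_i<\infty$). We set
\[
b_i=\limsup_{T\to\infty}\frac{\E[\text{tasks of $i$ blocked in }[0,T]]}{\lambda_iT}.
\]
\end{definition}

\begin{definition}[Probes]
In a $d$-probe protocol, a task can be exported only to one of $d$ candidate nodes. These are drawn at its arrival, independently of the past, from a fixed joint law that may depend on the task's origin and on all parameters. The probes are uniform if the candidates are independent and uniform among the other $N-1$ nodes.
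\end{definition}

For finite $K_i$ put $q_i=c_i+K_i$. The \emph{reference queue} of node $i$ is the $M/M/c_i/q_i$ queue. Its stationary law $\pi_i$ satisfies
\[
\lambda_i\pi_i(m-1)=\mu_i\min(m,c_i)\,\pi_i(m),\qquad 1\le m\le q_i .
\]
Define
\[
\beta_i(K_i)=\pi_i(q_i),\qquad \beta_i(\infty)=(1-c_i\mu_i/\lambda_i)^+ .
\]
Thus $b_i^0=\beta_i(0)$. We abbreviate $\beta_i=\beta_i(K_i)$. In state $m$, tasks enter and leave the waiting room at the rates
\[
u_i(m)=\lambda_i\one\{c_i\le m<q_i\},\quad v_i(m)=c_i\mu_i\one\{m>c_i\}.
\]
We drop the index $i$ when only one node is involved.

\begin{property}\label{pr:queue}
For finite $K$ the reference queue satisfies the following.

(i) $\beta(K)$ is strictly decreasing in $K$, and $0\le\beta(K)-\beta(\infty)\le\Lambda/(K+1)$.

(ii) If $K\ge1$, then $\E_\pi u=\E_\pi v\ge4\alpha$, where $\alpha>0$ depends only on $\Lambda$.

(iii) There are numbers $0=\Delta(0)<\Delta(1)<\dots<\Delta(q+1)=1$, continuous in $\lambda$ and $\mu$, such that for $0\le n\le q$
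\begin{equation}\label{eq:poisson}
\lambda\Delta(n+1)-\mu\min(n,c)\Delta(n)=\lambda\beta .
\end{equation}
\end{property}

\begin{proof}
Let $G(n)=\sum_{k\le n}\pi(k)/\pi(n)$. Then $G(0)=1$ and
\[
G(n)=1+\mu\min(n,c)G(n-1)/\lambda .
\]
This recursion does not involve $K$, and by induction $G$ is strictly increasing. Since $\beta=1/G(q)$, we obtain the monotonicity in (i). We also obtain (iii), with $\Delta(n)=G(n-1)/G(q)$ for $n\ge1$.

The identity $\lambda(1-\beta)=\mu\E_\pi\min(m,c)$ gives $\beta\ge\beta(\infty)$. If $\lambda\le c\mu$, then $\pi$ is nonincreasing on $\{c,\dots,q\}$, so $\beta\le1/(K+1)$. Otherwise $\pi$ is increasing, so $\pi\{m<c\}\le c/(K+1)$, and the same identity gives $\beta\le\beta(\infty)+c/(K+1)$.

The equality in (ii) is detailed balance. The lower bound follows from $\pi\{m<c\}\le C\pi(c)$ and $\pi(q)\le C\pi(q-1)$.
\end{proof}

\subsection{The Limit of Fair Cooperation}\label{sec:limit}
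Consider any protocol and a node with finite window $K$. Define its debt by
\[
x(t)=X(t)-\min_{t'\le t}X(t')\in\{0,\dots,K\}.
\]
An export raises $x$ by one. An import lowers it by one, unless $x=0$. In that case we call the import \emph{exceptional}. An exceptional import lowers the running minimum of $X$, so there are at most $K$ of them over all time.

Let $s$ be the number of busy servers at the node, and put
\[
n=s+x\le q,\qquad y=\min(n,c)-s=\min(x,c-s).
\]
Thus $y$ counts the idle servers that could be repaying debt. Accepting one of the node's own tasks raises $n$ by one, wherever the task runs. A completion at the node lowers $n$ by one. A non-exceptional import leaves $n$ unchanged. In particular, a task that arrives when $n=q$ must be blocked. We call a block \emph{premature} if it occurs when $n<q$.

\begin{theorem}[Waiting-room limit]\label{th:limit}
If node $i$ respects its window $K_i\le\infty$, then $b_i\ge\beta_i(K_i)$. For a finite window, the expected number of its tasks blocked in $[0,T]$ equals
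\begin{multline}\label{eq:identity}
\lambda\beta T+\mu\,\E\int_0^T y\,\Delta(n)\,dt\\
+\E\sum_{\rm premature}\bigl(1-\Delta(n+1)\bigr)+O(1).
\end{multline}
The sum is over its premature blocks in $[0,T]$, and the last term is bounded in $T$.
\end{theorem}

\begin{proof}
The function $h(n)=\sum_{k\le n}\Delta(k)$ is bounded. Add up its jumps and take expectations. Exceptional imports contribute $O(1)$, so
\begin{multline*}
\E\sum_{\rm blocked}\Delta(n+1)\\
=\E\int_0^T\bigl(\lambda\Delta(n+1)-\mu s\Delta(n)\bigr)dt+O(1).
\end{multline*}
By \eqref{eq:poisson}, the integrand is $\lambda\beta+\mu y\Delta(n)$. Since $\Delta(q+1)=1$, this proves \eqref{eq:identity}, whose two middle terms are nonnegative.

For $K=\infty$, the number of the node's tasks accepted by time $T$ is $X(T)$ plus the number of tasks started on its servers. Its mean is at most $c\mu T+o(T)$.
\end{proof}

\subsection{Reaching the Limit with $d$ Probes}
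Assume $1\le K_i\le K<\infty$. Each node simulates its reference queue. It marks some servers as \emph{reserved} and keeps a counter $w_i\in\{0,\dots,K_i\}$ of virtual waiting tasks. Some idle reserved servers are \emph{offered} to other nodes; let $z_i$ be their number. Initially no server is reserved and $w_i=0$.

Each node independently draws an initial debt $x_i(0)$ from the law of $(m-c_i)^+$ under $\pi_i$. This is the only use of its arrival rate. In this subsection its debt is $x_i(t)=x_i(0)+X_i(t)$, and its \emph{error} is
\[
e_i=x_i-z_i-w_i .
\]
The following rules use the value of $e_i$ just before the event.

\smallskip\noindent\emph{A task arrives at node $i$.}
\begin{enumerate}
\item If some server is unreserved, reserve it and run the task on it.
\item Otherwise, if $w_i=K_i$, block the task.
\item Otherwise increase $w_i$ by one. If $e_i>0$, block the task (a \emph{skipped request}). If $e_i\le0$, make a \emph{request}. The request uses one of the node's own offered servers if $z_i>0$. If $z_i=0$, it makes $d$ uniform probes and uses an offered server of the first candidate that has one. If no candidate has one, the task is blocked (a \emph{miss}). An offer disappears when it is used.
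\end{enumerate}

\noindent\emph{The clock of a reserved server of node $i$ rings.} The server is now idle. Its unused offer, if any, \emph{lapses}.
\begin{enumerate}
\setcounter{enumi}{3}
\item If $w_i=0$, the server becomes unreserved.
\item Otherwise decrease $w_i$ by one and keep the server reserved. Offer it if $e_i\ge0$. If $e_i<0$, do not offer it (a \emph{skipped offer}).
\end{enumerate}

\begin{theorem}[Decentralized protocol]\label{th:probe}
Let $1\le K_i\le K<\infty$ for all $i$, and let $d\ge1$. The protocol above is $\bK$-fair, and for every node $i$
\[
b_i\le\beta_i(K_i)+CK\varepsilon,\qquad \varepsilon=\frac1{\sqrt N}+\frac{\log(2d)}{d}.
\]
\end{theorem}

\begin{proof}
An offer is made only when $x_i-z_i\ge w_i\ge1$. An export is made only when $z_i=0$ and $x_i\le w_i<K_i$. An import lowers both $x_i$ and $z_i$. Hence $0\le z_i\le x_i\le K_i$ at all times. This proves fairness, and also $|e_i|\le K$.

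Let $m_i$ be $w_i$ plus the number of reserved servers of node $i$. The $m_i$ are independent reference queues. Condition on the initial debts. Their sum $D=\sum_ix_i$ is conserved, and the whole system is a finite Markov chain, with generator $\cG$. Its time-averaged law converges to a stationary law, in which we take all expectations below. In this law the $m_i$ are independent with laws $\pi_i$.

Put $W=\sum_iw_i$ and $Z=\sum_iz_i$, and define
\begin{align*}
U&=\sum_iu_i(m_i), & B&=\sum_{i:\,e_i>0}u_i(m_i),\\
V&=\sum_iv_i(m_i), & A&=\sum_{i:\,e_i<0}v_i(m_i).
\end{align*}
Requests are skipped at rate $B$ and offers at rate $A$. Offers lapse at rate $L=\sum_i\mu_iz_i$. Let $H$ be the number of nodes with an offer, so that $Z/\Lambda\le H\le Z$. Let $U'\ge U-B-\Lambda Z$ be the rate of requests by the other nodes. Misses occur at rate $F=U'\rho$, where
\[
\rho=\Bigl(\Bigl(1-\frac H{N-1}\Bigr)^{+}\Bigr)^{d}\le e^{-dH/N}.
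\]
By independence and Property~\ref{pr:queue}(ii), $\E|U-V|\le C\sqrt N$.

Only four kinds of events change $e_i$. A skipped request or a miss lowers it by one. A skipped offer or a lapse raises it by one. So $e_i^+$ falls exactly at skipped requests, and it rises only at lapses, by at most one each time. Stationarity gives
\begin{equation}\label{eq:plus}
\E[u_i\one\{e_i>0\}]\le\mu_i\E z_i,\qquad\text{hence }\ \E B\le\E L .
\end{equation}

\emph{Step 1: the two kinds of skips are rarely both frequent.}
The process $Z$ has jumps of size one, total jump rate at most $CN$, and drift
\begin{equation}\label{eq:drift}
\cG Z=(V-A)-(U-B-F)-L .
\end{equation}
Let $R=\Lambda N\varepsilon\ge2$. Define $\psi$ by $\psi(0)=0$ and $\psi'(z)=\min\{1,(z-R)^+/R\}$. Taylor's formula gives $\cG\psi(Z)\le\psi'(Z)\cG Z+CN/R$. Moreover,
\begin{gather*}
N/R\le N\varepsilon,\qquad (1-\psi'(Z))L\le2\Lambda R,\\
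\psi'(Z)F\le\Lambda Ne^{-d\varepsilon}\le\Lambda N\varepsilon .
\end{gather*}
Therefore
\begin{equation}\label{eq:psi}
\cG\psi(Z)\le(B-A)^+-L+|U-V|+CN\varepsilon .
\end{equation}
Taking expectations,
\begin{equation}\label{eq:L}
\E L\le\E(B-A)^++CN\varepsilon .
\end{equation}
Since $B-(B-A)^+=\min(A,B)$, \eqref{eq:plus} now gives
\begin{equation}\label{eq:min}
\E\min(A,B)\le CN\varepsilon .
\end{equation}

\emph{Step 2: errors of opposite signs rarely coexist.}
Let $N_+$ and $N_-$ count the nodes with positive and negative error at time $0$. For each such node consider the following event on its own arrivals and clocks in $(0,1]$.
\begin{itemize}
\item If $e_i>0$: there are exactly $(c_i-m_i)^+$ arrivals and exactly $\one\{m_i=q_i\}$ rings. Rule 3 is then not used. At time $1$ we have $e_i>0$ and $u_i=\lambda_i$.
\item If $e_i<0$: there are at least $c_i+1$ arrivals and no ring. At time $1$ we have $e_i<0$ and $v_i=c_i\mu_i$.
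\end{itemize}
These conclusions hold whatever the other nodes do, because imports do not change $e_i$ or $m_i$. Given the state at time $0$, the events are independent and have probability at least $\kappa$. So the numbers that occur in the two groups have conditional means at least $\kappa N_\pm$ and variances at most $N$. These numbers are at most $\Lambda B$ and $\Lambda A$, evaluated at time $1$. By stationarity,
\[
\Lambda\,\E\min(A,B)\ge\kappa\,\E\min(N_+,N_-)-2\sqrt N .
\]
With \eqref{eq:min} we get $\E\min(N_+,N_-)\le CN\varepsilon$.

\emph{Step 3: conservation makes both signs rare.}
Let $P=\sum_ie_i^+$ and $M=\sum_i(-e_i)^+$. Then $P-M=D-W-Z$. As $Z\ge0$,
\begin{align*}
P&\le\min(P,M)+|D-W|\\
&\le K\min(N_+,N_-)+|D-W| .
\end{align*}
Put $\eta=K\varepsilon+|D-\E W|/N$. Since $\operatorname{Var}W\le K^2N$, we have $\E P\le CN\eta$. Now use, in this order, $B\le\Lambda P$, inequality \eqref{eq:L}, $Z\le\Lambda L$, $M\le P+Z+|D-W|$ and $A\le\Lambda^2M$. Finally, \eqref{eq:drift} gives $\E F=\E[A+L-B]$. We conclude that
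\begin{equation}\label{eq:all}
\E[B+Z+F]\le CN\eta .
\end{equation}

\emph{Step 4: individual nodes.}
Since $\E U\ge4\alpha N$, Chebyshev's and Markov's inequalities give
\begin{multline}\label{eq:Uprime}
\PP(U'<\alpha N)\le\PP(U<2\alpha N)\\
+\PP(B+\Lambda Z>\alpha N)\le C\eta .
\end{multline}
As $F=U'\rho$, it follows that $\E\rho\le C\eta$.

By symmetry of the probes, node $i$ imports at rate $\iota_i=U'(1-\rho)/H$ when $z_i>0$; otherwise $\iota_i=0$. Let $\Phi=2R+\psi(Z)$. Its jumps have size at most one, and
\[
\max(R,Z)+1\le\Phi\le2R+Z .
\]
Since $z_i$ increases at rate at most $\Lambda^2$,
\[
\cG(z_i\Phi)\le z_i\,\cG\psi(Z)+\Lambda^2(\Phi+1)-\iota_i\max(R,Z).
\]
By $z_i\le\Lambda$, \eqref{eq:psi} and \eqref{eq:all}, this gives $\E[\iota_i\max(R,Z)]\le CN\eta$. Now $1-\rho\ge\frac12\min(1,dH/N)$, while $Z\ge H$ and $dR\ge N$. Hence
\[
\iota_i\max(R,Z)\ge\tfrac12U'\one\{z_i>0\}.
\]
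With \eqref{eq:Uprime} we obtain $\E z_i\le\Lambda\PP(z_i>0)\le C\eta$.

A task is blocked only by rule 2, a skipped request or a miss. By \eqref{eq:plus}, node $i$ therefore blocks at rate at most
\[
\lambda_i\beta_i+\mu_i\E z_i+\lambda_i\E\rho\le\lambda_i(\beta_i+C\eta).
\]
It remains to average over the initial debts. Their sum $D$ has the law of $W$, so the mean of $\eta$ is at most $2K\varepsilon$.
\end{proof}

\subsection{Reaching the Limit for All Windows}
The previous bound deteriorates as the windows grow. A shared board of offers removes this dependence. We design the board so that the simulated queues have an exact product-form law, even though they interact through it.

\begin{theorem}[Asymptotic solution of $\cP_\bK$]\label{th:board}
For all windows $1\le K_i\le\infty$ there is a $\bK$-fair protocol such that, for every node $i$,
\[
\beta_i(K_i)\le b_i\le\beta_i(K_i)+C/\sqrt N .
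\]
The constant $C$ depends only on $\Lambda$.
\end{theorem}

\begin{proof}
Let $R=\lceil\sqrt N\rceil$. Replacing $K_i$ by $\min(K_i,R)$ strengthens fairness and, by Property~\ref{pr:queue}(i), raises $\beta_i$ by at most $\Lambda/\sqrt N$. So assume $K_i\le R$. Let $\delta=a/\sqrt N$, where $a=a(\Lambda)$ is chosen in Step 2. By enlarging $C$ we may assume $\delta\le1$.

\emph{Step 1: a virtual system.}
Nodes keep reserved servers and counters $w_i$ and $m_i$ as before. The board is a first-in first-out list of $Z\le R$ offers.

An awake node waits for its next \emph{event}, which is an arrival or a ring of any of its clocks. This takes an exponential time of rate $\nu_i=\lambda_i+c_i\mu_i$. The node processes the event and then sleeps for time $\delta$. While it sleeps, its own arrivals are refused and its rings do not affect the virtual state. Events are processed as follows.
\begin{itemize}
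\item An arrival with $m_i<c_i$ reserves an unreserved server and is assigned to it.
\item An arrival with $c_i\le m_i<q_i$ and $Z>0$ increases $w_i$ by one, removes the oldest offer, and is assigned to the server of that offer.
\item A ring of a reserved server with $w_i=0$ makes it unreserved.
\item A ring with $w_i>0$ and $Z<R$ decreases $w_i$ by one and posts an offer for that server.
\end{itemize}
Other arrivals are refused, and other rings change nothing.

Initially $m_i$ has law $\pi_i$, $Z$ is uniform on $\{0,\dots,R\}$, and each sleep cycle is in its stationary phase, all independently. The initial offers are placeholders, with initial age $\delta$.

The event times of the nodes are independent stationary renewal processes. The types of the events are independent of one another and of these times. An event at node $i$ can make the moves
\begin{align*}
(m_i,Z)&\leftrightarrow(m_i+1,Z), && m_i<c_i,\\
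(m_i,Z)&\leftrightarrow(m_i+1,Z-1), && c_i\le m_i<q_i,\ Z\ge1 .
\end{align*}
The probabilities are $\lambda_i/\nu_i$ from left to right and $\mu_i\min(m_i+1,c_i)/\nu_i$ from right to left. This kernel is reversible for the product of $\pi_i$ and the uniform law. Hence, conditionally on all event times, $(m_1,\dots,m_N,Z)$ always has its initial product law.

Node $i$ is awake with probability $1/(1+\nu_i\delta)$. So the virtual system accepts its tasks at rate at least
\begin{equation}\label{eq:virtual}
\lambda_i\Bigl(1-\nu_i\delta-\beta_i-\frac1{R+1}\Bigr).
\end{equation}

\emph{Step 2: old offers are rare.}
Call the state \emph{stale} if some offer on the board has age at least $\delta$, and \emph{fresh} otherwise. Fix $t\ge\delta$. Call node $i$ \emph{active} if at time $t-\delta$ it is awake with $c_i\le m_i<q_i$, and its next event is an arrival before time $t$. By Step 1 and Property~\ref{pr:queue}(ii), nodes are active independently, each with probability at least $\kappa\delta$. Choose $a=2/\kappa$, so that the mean number of active nodes is at least $2\sqrt N$.

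If the state is stale at time $t$, some offer stayed on the board throughout $[t-\delta,t]$. Each active node then removed an offer ahead of it. So at most $R-1<\sqrt N$ nodes are active. By Chernoff's bound,
\begin{equation}\label{eq:stale}
\PP(\text{stale at time }t)\le p:=e^{-\sqrt N/4}.
\end{equation}

\emph{Step 3: the real system.}
The quantity $D=Z+\sum_iw_i$ is conserved. Let $z_i$ count the offers of node $i$. In a fresh state, the owner of each offer has been asleep since posting it. Hence $z_i\le1$. If $z_i=1$, then $w_i<K_i$ and the offered server is reserved. The \emph{target debts} $w_i+z_i$ of a fresh state therefore lie in $[0,K_i]$ and sum to $D$.

Choose initial real debts $x_i(0)\in\{0,\dots,K_i\}$ with sum $D$, and put $x_i=x_i(0)+X_i$. If no such choice exists, the state is never fresh, and we take $x_i(0)=0$. While the state is stale, the real system blocks all tasks. While it is fresh, the real system carries out the virtual decisions.

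At the start of each fresh period, we pause the virtual system, including its ages and sleep timers, for a \emph{settlement}. Choose a node $i$ below its target debt and a node $j$ above its target. Wait until $j$ has an idle server, and export the next task of $i$ to $j$. Repeat until all targets are met, and then wait until all servers are idle. All other tasks are blocked during a settlement. There are at most $NR$ transfers, so the conditional mean duration is at most $CNR$. By the strong Markov property of Poisson processes, the pauses do not change the law of the virtual system in its own time.

After a settlement, and for as long as the state stays fresh, every unreserved or offered server is idle. Indeed, the ring that unreserves or offers a server empties it. A server receives a task only when it becomes reserved or its single offer is used. So the virtual decisions are feasible, and they preserve $x_i=w_i+z_i$. During a settlement each debt moves monotonically to its target. Thus $0\le x_i\le K_i$ always, and the protocol is $\bK$-fair.

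\emph{Step 4: the loss.}
Consider virtual time $[0,T]$. By \eqref{eq:stale}, the mean number of tasks of node $i$ that arrive in a stale state is at most $\lambda_i(pT+\delta)$. A stale state becomes fresh only at an arrival. So the mean number of settlements is at most $1+\Lambda N(pT+\delta)$, and their total duration $S_T$ satisfies
\[
\E S_T\le CN^2RpT+O(1).
\]
Virtual time $T$ is reached at the real stopping time $T+S_T$. On average, $\lambda_i\E S_T$ tasks of node $i$ arrive in $(T,T+S_T]$. Subtracting these two losses from the acceptances counted by \eqref{eq:virtual} gives
\[
b_i\le\beta_i+\nu_i\delta+\frac1{R+1}+p+CN^2Rp\le\beta_i+\frac C{\sqrt N}.
\]
The lower bound is Theorem~\ref{th:limit}.
\end{proof}

\subsection{The Error Terms Are Necessary}
In the next theorem and its proof, constants depend on both $\Lambda$ and $K$.

\begin{theorem}[Lower bounds on the error]\label{th:lower}
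Let $1\le K_i\le K<\infty$ for all $i$, and let $N\ge N_0(\Lambda,K)$. For a $\bK$-fair protocol put $g=\frac1N\sum_i(b_i-\beta_i)$. Then:

(a) $g\ge\kappa/\sqrt N$ for every protocol;

(b) $g\ge\kappa\log(2d)/d$ for every protocol with $d$ uniform probes;

(c) $g\ge\kappa/d$ for every $d$-probe protocol.

\noindent These bounds hold even if the protocol observes the entire network.
\end{theorem}

\begin{proof}
We use $s_i,n_i,y_i$ from Section~\ref{sec:limit}, and put $Y=\sum_iy_i$. Write $\av{\cdot}$ for an expectation averaged over $[0,T]$. Let $J$ be the mean number of premature blocks in the network during $[0,T]$, divided by $T$. We omit terms that vanish as $T\to\infty$, including all contributions of exceptional imports. By compactness, $\Delta(1)$ and $1-\Delta(q)$ are at least $\kappa$ at every node. So \eqref{eq:identity} gives
\begin{equation}\label{eq:YJ}
\av Y+J\le CNg .
\end{equation}

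We first compare the $n_i$ with independent queues. At each time, list the servers of each node with the busy ones first. This relabeling is predictable, so the rings at the list positions are again independent Poisson processes. Let $m_i$ be a stationary reference queue that uses the arrivals of node $i$, and has a departure when position $k\le m_i$ rings. With independent initial states, the $m_i$ are independent.

The process $n_i$ obeys the same update rule, except at \emph{disturbances}. These are premature blocks, exceptional imports, and rings at the $y_i$ positions $s_i<k\le\min(n_i,c_i)$. By \eqref{eq:YJ}, their total rate is at most $CNg$.

After $q_i$ consecutive arrivals with no ring or disturbance, $n_i=m_i=q_i$. The two then agree until the next disturbance. From any stopping time, the mean wait for $q_i$ consecutive arrivals with no ring is at most $C$. Charging each time of disagreement to the last disturbance, or to time $0$, gives $\sum_i\av{\one\{n_i\ne m_i\}}\le CNg$.

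Now put $U=\sum_iu_i(n_i)$ and $V=\sum_iv_i(n_i)$. Property~\ref{pr:queue}(ii) and the independence of the $m_i$ give
\begin{equation}\label{eq:UV}
\begin{gathered}
\av{|U-V|}\le C(\sqrt N+Ng),\\
\min(\av U,\av V)\ge4\alpha N-CNg .
\end{gathered}
\end{equation}

(a) Recall that $Y=\sum_i(\min(n_i,c_i)-s_i)$. It rises by one at a completion with $n_i>c_i$. These completions have a total rate $V'$ with $V-\Lambda Y\le V'\le V$. It falls by one at an arrival with $c_i\le n_i<q_i$, unless that task is prematurely blocked. It has no other jumps.

Let $R\ge1$ and $f(Y)=Re^{-Y/R}$. An upward jump changes $f$ by at least $e^{-Y/R}(-1+1/(2eR))$. A downward jump changes it by at least $e^{-Y/R}$. Since $f$ is bounded,
\begin{equation}\label{eq:noise}
\frac{\av{e^{-Y/R}V'}}{2eR}\le\av{|U-V|}+J\le C(\sqrt N+Ng).
\end{equation}
Suppose $g\le\theta^2/\sqrt N$, where $\theta\le1$ and $N\ge\theta^{-2}$, and take $R=\theta\sqrt N$. Then
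\begin{align*}
\av{e^{-Y/R}V'}&\ge\av V-\Lambda\av Y-\Lambda^2N\av Y/R\\
&\ge(4\alpha-C\theta)N .
\end{align*}
So \eqref{eq:noise} implies $4\alpha\le C\theta$, which is false for a small enough constant $\theta$.

In (b) and (c) we may assume that $g$ is below any fixed positive constant, since otherwise the claims are immediate.

(b) Consider an arrival at a node with $c_i\le n_i<q_i$ and $y_i=0$. Such arrivals have total rate at least $U-\Lambda Y$, and they find all local servers busy. If every candidate $j$ has $y_j=0$, the task is prematurely blocked, apart from exceptional imports.

Let $R=C_1Ng$, which is positive by (a). For $C_1$ large and $g$ small, \eqref{eq:YJ} and \eqref{eq:UV} give
\begin{multline*}
\av{(U-\Lambda Y)^+\one\{Y\le R\}}\\
\ge\av U-\Lambda\av Y-\Lambda N\av Y/R\ge\alpha N .
\end{multline*}
When $Y\le R$, all candidates have $y_j=0$ with probability at least $(1-2C_1g)^d\ge e^{-4C_1gd}$. Hence
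\[
CNg\ge J\ge\alpha Ne^{-4C_1gd}.
\]
So either $g\ge\log(2d)/(8C_1d)$ or $g\ge\kappa(2d)^{-1/2}$. Both imply (b).

(c) By the first observation in (b), the total export rate is at least $\av U-\Lambda\av Y-J\ge2\alpha N$. Let $r_j$ be the rate of tasks that have $j$ as a candidate, so that $\sum_jr_j\le\Lambda dN$. Node $j$ imports at rate at most $r_j\av{y_j}$. Its import rate is also at most its capacity $c_j\mu_j\le\Lambda^2$.

At most $\alpha N/\Lambda^2$ nodes have $r_j>\Lambda^3d/\alpha$, and together they import at rate at most $\alpha N$. The other nodes import the rest, so
\[
\alpha N\le(\Lambda^3d/\alpha)\av Y\le CdNg .\qedhere
\]
\end{proof}

\noindent{\bf Understanding the limit.}
For single-server nodes with $\lambda_i=\mu_i=1$, we have $\beta(K)=1/(K+2)$. In a large network, a window of one task lowers blocking from $1/2$ to about $1/3$, and a window of eight lowers it to about $1/10$. If $\lambda_i<c_i\mu_i$, the limit decays geometrically in $K_i$. For fixed $\Lambda$ and $K$ and large $N$, Theorems~\ref{th:probe} and~\ref{th:lower} show that the best error with $d$ uniform probes has order $N^{-1/2}+\log(2d)/d$. This holds both for the average node and for the worst node.

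By Property~\ref{pr:queue}(i) and compactness, $b_i^0-\beta_i\ge\beta_i(0)-\beta_i(1)\ge\kappa$. So the protocol of Theorem~\ref{th:board} satisfies the remaining constraint $b_i\le b_i^0$ once $N$ exceeds a constant depending on $\Lambda$. Every feasible vector of $\cP_\bK$ is then at most $C/\sqrt N$ better than this one, in each coordinate.

For $K_i=\infty$, this solves the problem of~\cite{Mtibaa} over all protocols, up to $C/\sqrt N$. The optimum is $b_i=(1-c_i\mu_i/\lambda_i)^+$. This error order cannot be improved in general. In the example above, apply Theorem~\ref{th:limit} to the whole network, viewed as one node with window $0$. The average blocking probability is at least $1/G(N)$, where
\[
G(N)=\sum_{k=0}^N\prod_{j=0}^{k-1}\Bigl(1-\frac jN\Bigr)\le\sum_{k\ge0}e^{-k(k-1)/(2N)}\le C\sqrt N .
\]

\section{Discussions \& Conclusion}\label{sec:conc}

In the large networks of our model, a fairness window of $K$ tasks gives each node the blocking probability of a waiting room with $K$ places, and no fair protocol gives a lower one. The results assume stationary Poisson arrivals, exponential execution times set by the executing node, bounded heterogeneity, and a full mesh with no delay. We have not optimized the constants, and we do not claim that the factor $K$ in Theorem~\ref{th:probe} is necessary.

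{\it Coalitions \& Node Selection.}
Theorem~\ref{th:limit} applies to any subset of the nodes and any behavior of the others. Suppose the network runs the protocol of Theorem~\ref{th:board}, and a group deviates or leaves to cooperate on its own. No member whose window is still respected can gain more than $C/\sqrt N$. So the coalition of all nodes is nearly the best one for each of them, even when their loads differ. For bounded windows, a fixed load-dependent selection rule improves the order of the error by at most a factor $\log(2d)$. We leave open whether that factor can be gained.

{\it Security \& Privacy.}
The probing protocol transmits no rates. A probe returns one bit, although repeated probes may still reveal statistical information. If the windows are enforced, a malicious node can export at most $K_i$ more tasks than it imports. We do not address the enforcement mechanism or the manipulation of task sizes. The upper bounds also assume that all nodes follow the protocol.

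\begin{thebibliography}{99}
\bibitem{Mtibaa} A. Mtibaa, ``A paradigm for collaborative pervasive fog computing ecosystems at the network edge,'' in \emph{Proc. IEEE COMNETSAT}, 2023. arXiv:2404.09354.
\bibitem{CICO} R. Beraldi, A. Mtibaa, and A. N. Mian, ``CICO: A credit-based incentive mechanism for cooperative fog computing paradigms,'' in \emph{Proc. IEEE GLOBECOM}, 2018.
\bibitem{TCC} R. Beraldi, H. Alnuweiri, and A. Mtibaa, ``A power-of-two choices based algorithm for fog computing,'' \emph{IEEE Trans. Cloud Comput.}, vol. 8, 2020.
\bibitem{Nandigam} A. Nandigam, S. Jog, D. Manjunath, J. Nair, and B. J. Prabhu, ``Sharing within limits: Partial resource pooling in loss systems,'' arXiv:1808.06175.
\bibitem{Kash} I. A. Kash, E. J. Friedman, and J. Y. Halpern, ``Optimizing scrip systems: Efficiency, crashes, hoarders, and altruists,'' in \emph{Proc. ACM EC}, 2007.
\bibitem{Xu} J. Xu, M. van der Schaar, and W. Zame, ``Designing practical distributed exchange for online communities,'' arXiv:1108.5871.
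\bibitem{Johnson} K. Johnson, D. Simchi-Levi, and P. Sun, ``Analyzing scrip systems,'' \emph{Oper. Res.}, vol. 62, 2014.
\bibitem{Kanoria} Y. Kanoria and P. Qian, ``Blind dynamic resource allocation in closed networks via mirror backpressure,'' arXiv:1903.02764.
\bibitem{Ashlagi} I. Ashlagi, S. Kerimov, O. Tamuz, and G. Zhao, ``The power of two in token systems,'' arXiv:2405.12414.
\bibitem{Sentenac} F. Sentenac, M. Yang, and S. H. Yu, ``When do token systems stabilize? Compatibility constraints and community structure,'' arXiv:2610.36744.
\bibitem{Berger} A. W. Berger, ``Performance analysis of a rate-control throttle where tokens and jobs queue,'' \emph{IEEE J. Sel. Areas Commun.}, vol. 9, 1991.
\bibitem{Hong} Y. Hong, Q. Xie, Y. Chen, and W. Wang, ``Restless bandits with average reward: Breaking the uniform global attractor assumption,'' in \emph{Proc. NeurIPS}, 2023. arXiv:2306.00196.
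\bibitem{JIQ} Y. Lu, Q. Xie, G. Kliot, A. Geller, J. R. Larus, and A. Greenberg, ``Join-Idle-Queue: A novel load balancing algorithm for dynamically scalable web services,'' \emph{Perform. Eval.}, vol. 68, 2011.
\bibitem{Kelly} F. P. Kelly, \emph{Reversibility and Stochastic Networks}. Wiley, 1979.
\bibitem{Creutz} M. Creutz, ``Microcanonical Monte Carlo simulation,'' \emph{Phys. Rev. Lett.}, vol. 50, 1983.
\bibitem{Krishnan} K. R. Krishnan and T. J. Ott, ``State-dependent routing for telephone traffic: Theory and results,'' in \emph{Proc. IEEE CDC}, 1986.
\end{thebibliography}

\end{document}
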